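# A SHORT PROOF OF THE SAMPLE OPTIMALITY OF THE ENHANCED UPPER CONFIDENCE BOUND PROCEDURE FOR NORMAL ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The enhanced upper confidence bound (EUCB) procedure of Huang, Jiang, Li, and Zhong is a fixed-budget procedure for large-scale ranking and selection (R&S). Their main theorem concerns independent normal alternatives with bounded variances and a fixed gap below the best mean. It gives an explicit positive lower bound on the limiting probability of correct selection (PCS) when the budget is a sufficiently large multiple of the number of alternatives. We give a short, self-contained proof of this theorem. One fourth-moment identity replaces the Chernoff bounds and the analysis of boundary-crossing times. The series formula for the PCS bound is derived directly, so no result from fluctuation theory is assumed. The proof gives the same PCS bound with less than a quarter of the second-stage budget required by the original theorem.

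## 1 INTRODUCTION

In ranking and selection (R&S), noisy simulation output is used to decide which of $k$ alternatives has the largest mean. Fixed-precision procedures sample until they can guarantee a given probability of correct selection (PCS) (Bechhofer 1954; Kim and Nelson 2001). Fixed-budget procedures distribute a given number $N$ of observations (Chen et al. 2000). For large $k$, Hong et al. (2022) showed that $N$ must grow at least linearly in $k$ to keep the PCS away from zero, and they attained this rate with a knockout tournament. Procedures that attain it are called sample optimal.

Li et al. (2025a) proved that always sampling the alternative with the largest sample mean is sample optimal. They treat the smallest running average of the best alternative as a boundary and add up the times that the other alternatives need to cross it. Li et al. (2025b) extended this approach to upper confidence bound (UCB) algorithms and non-normal observations. Their algorithms use a deterministic exploration bonus and select the most sampled alternative.

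The enhanced upper confidence bound (EUCB) procedure of Huang et al. (2025a) is covered by neither result. Its bonus is the estimated standard error, which is random, and it selects the largest sample mean. Huang et al. (2025a) reach its sample optimality through six lemmas. Three concern the running average and rest on the fluctuation theory of random walks. The other three lead from normal and chi-squared Chernoff bounds to an expected crossing time. The proofs are deferred to a working paper (Huang et al. 2025b).

In this paper we prove their theorem, in the same normal model, without those lemmas. The main simplification is that the standardized EUCB index, multiplied by $\sqrt n$, has fourth moment at most 12 at every sample size $n\ge2$. Markov's inequality then bounds the cost of an inferior alternative, with a better constant than the Chernoff route. Beyond basic facts about normal samples, the probabilistic tools we need are the strong law of large numbers, Kolmogorov's zero–one law, and Fatou's lemma.

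Several ingredients are borrowed. Using the minimum of the best alternative as a barrier, standardizing the observations, and applying the strong law across alternatives all come from Li et al. (2025a). Counting the sample sizes at which an index exceeds a level is standard in bandit theory (Lattimore and Szepesvári 2020, Chapter 8). Summing fourth-moment bounds goes back to Cantelli's proof of the strong law. The formula in Lemma 2 is due to Sparre Andersen (1954) and Spitzer (1956). We derive it by applying Spitzer's cyclic shifts to the first face of the convex minorant of the random walk, a viewpoint surveyed by Abramson et al. (2011).

Section 2 describes the model and the procedure, and Section 3 contains the whole proof. Section 4 compares it with the earlier analysis, and Section 5 concludes.

## 2 PROBLEM STATEMENT

Alternative $i\in\{1,\dots,k\}$ produces normal observations $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$ and variance $\sigma_i^2>0$. All observations are independent, alternative 1 has the largest mean, and the means and variances may change with $k$. For $n\ge2$, write $\bar X_i(n)$ and $\hat S_i^2(n)$ for the sample mean and the unbiased sample variance of the first $n$ observations of alternative $i$. Its *index* is

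$$\hat U_i(n)=\bar X_i(n)+\sqrt{\hat S_i^2(n)/n}.$$

The PCS is the probability that alternative 1 is selected.

**Definition 1** (Hong et al. 2022; Li et al. 2025a) A fixed-budget procedure is *sample optimal* if, for some constant $c>0$, the budget $N=ck$ gives $\liminf_{k\to\infty}\mathrm{PCS}>0$.

**Algorithm 1** EUCB procedure (Huang et al. 2025a)

- **Input.** A first-stage size $n_0\ge2$ and a budget $N\ge n_0k$.
- **Stage 1.** Observe each alternative $n_0$ times and set every $n_i=n_0$.
- **Stage 2.** While $\sum_i n_i<N$, observe an alternative that maximizes $\hat U_i(n_i)$ once more, and increase its $n_i$ by one.
- **Output.** An alternative that maximizes $\bar X_i(n_i)$.

Ties may be broken by any fixed rule.

## 3 ANALYSIS OF THE ENHANCED UPPER CONFIDENCE BOUND PROCEDURE

We work under the assumption of Huang et al. (2025a).

**Assumption 1.** *For some constants $\delta>0$ and $\bar\sigma>0$ and for every $k$, we have $\mu_1-\mu_i\ge\delta$ for all $i\ge2$ and $\sigma_i\le\bar\sigma$ for all $i$.*

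Let $Z_1,Z_2,\dots$ be independent standard normal variables with distribution function $\Phi$. Let $\bar Z(n)$ be the mean of the first $n$ of them. For $n\ge2$, let $S^2(n)$ be their unbiased sample variance and put

$$U(n)=\bar Z(n)+S(n)/\sqrt n .$$

The first two lemmas will be applied to the best alternative, and the third to all the others.

**Lemma 1.** *For fixed $n_0\ge2$, there is almost surely an $m\ge n_0$ such that $U(m)<0$ and $U(n)>U(m)$ for all $n>m$.*

*Proof.* We have $\Pr\{\sqrt n\,\bar Z(n)\le-2\}=\Phi(-2)$ for every $n$. So the tail event $\{\liminf_n\sqrt n\,\bar Z(n)\le-2\}$ has probability at least $\Phi(-2)$, and hence probability one by the zero–one law. By the strong law, $S(n)\to1$ and $U(n)\to0$ almost surely. Thus $(U(n))_{n\ge n_0}$ has negative terms and tends to zero. Its minimum is therefore negative and is attained finitely many times. Let $m$ be the last of these times. ∎

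The sequence $\bar Z(n)$ likewise has negative terms and tends to zero, so it also attains its minimum almost surely. The next lemma is needed only to evaluate the PCS bound.

**Lemma 2.** *Let $F(x)=\Pr\{\min_{n\ge1}\bar Z(n)>x\}$. For every $x<0$,*

$$F(x)=e^{-H(x)}>0,\qquad\text{where}\quad H(x)=\sum_{n=1}^\infty\frac1n\,\Phi(\sqrt n\,x).$$

*Proof.* The series and its termwise derivative converge uniformly on $(-\infty,x]$ for each $x<0$. So $H$ is finite and continuously differentiable on $(-\infty,0)$, and $H(-\infty)=0$.

The values $\bar Z(n)$ are almost surely distinct. Their minimum occurs at $n$ exactly when

1. $\bar Z(j)>\bar Z(n)$ for all $j<n$, and
2. every running average of $Z_{n+1},Z_{n+2},\dots$ exceeds $\bar Z(n)$.

Given $Z_1,\dots,Z_n$, the second condition has probability $F(\bar Z(n))$. The first holds for exactly one of the $n$ cyclic shifts of $(Z_1,\dots,Z_n)$. This is the shift that starts just after the almost surely unique $j\in\{1,\dots,n\}$ minimizing $\sum_{l\le j}(Z_l-\bar Z(n))$. Cyclic shifts preserve both the joint law and $\bar Z(n)$, so

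$$1-F(x)=\sum_{n=1}^\infty\frac1n\,\mathbb E\Big[F(\bar Z(n))\,\mathbf 1\{\bar Z(n)\le x\}\Big]=\int_{-\infty}^xF(y)H'(y)\,dy .$$

Hence $F(-\infty)=1$ and $F$ is continuous on $(-\infty,0)$. Differentiating gives $F'=-FH'$, so $Fe^{H}$ is constant and equal to 1. ∎

**Lemma 3.** *For $s>0$, the number $K$ of integers $n\ge2$ with $U(n)>s$ satisfies $\mathbb E[K]<7/s^2$.*

*Proof.* Write $\sqrt n\,U(n)=G+S(n)$. Here $G=\sqrt n\,\bar Z(n)$ is standard normal and independent of $S(n)$, and $(n-1)S^2(n)\sim\chi^2_{n-1}$. The odd moments of $G$ vanish, so

$$n^2\,\mathbb E[U(n)^4]=\mathbb E[G^4]+6\,\mathbb E[G^2]\,\mathbb E[S^2(n)]+\mathbb E[S^4(n)]=3+6+\frac{n+1}{n-1}\le12. \tag{1}$$

By Markov's inequality and comparison with the integral of a nonincreasing function,

$$\mathbb E[K]=\sum_{n\ge2}\Pr\{U(n)>s\}\le\int_0^\infty\min\Big\{1,\frac{12}{s^4y^2}\Big\}\,dy=\frac{\sqrt{48}}{s^2}<\frac7{s^2}.\qquad∎$$

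**Theorem 1** *Let Assumption 1 hold in the model of Section 2. Fix $n_0\ge2$, $\delta_0\in(0,\delta)$, $t\in(0,\delta-\delta_0]$, and a constant $\sigma$ with $\sigma_1\le\sigma$ for all $k$. If $N=ck$ for a constant*

$$c\ge n_0+7\bar\sigma^2/t^2, \tag{2}$$

*then the EUCB procedure satisfies*

$$\liminf_{k\to\infty}\mathrm{PCS}\ \ge\ \Pr\Big\{\min_{n\ge1}\big(\mu_1+\sigma\bar Z(n)\big)>\mu_1-\delta_0\Big\}=\exp\Big(-\sum_{n=1}^\infty\frac1n\,\Phi\Big(-\frac{\sqrt n\,\delta_0}{\sigma}\Big)\Big)>0. \tag{3}$$

*In particular, it is sample optimal.*

*Proof.* Realize the problems for all $k$ on one array of independent standard normal variables by setting $X_{i,j}=\mu_i+\sigma_iZ_{i,j}$. Define $\bar Z_i(n)$ and $U_i(n)$ from row $i$, so that $\hat U_i(n)=\mu_i+\sigma_iU_i(n)$. Let $m$ be given by Lemma 1 for row 1, let $K_i$ be the count of Lemma 3 for row $i$ with $s=t/\bar\sigma$, and let

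$$A=\Big\{\min_{n\ge1}\bar Z_1(n)>-\delta_0/\sigma\Big\}.$$

None of $m$, $K_i$, and $A$ depends on $k$. We show that, almost surely on $A$, alternative 1 is selected for all large $k$. Fatou's lemma then gives $\liminf_k\mathrm{PCS}\ge\Pr(A)$, which is (3) by Lemma 2. From here on, $n_i$ denotes the final sample size of alternative $i$.

*Step 1: $n_1\to\infty$.* On $A$, the index of alternative 1 always exceeds $\mu_1-\delta_0$, which is at least $\mu_i+t$ for every $i\ge2$. So Stage 2 can choose alternative $i\ge2$ at sample size $n$ only if $U_i(n)>t/\sigma_i\ge t/\bar\sigma$. Each choice increases that sample size, so $n_i\le n_0+K_i$. The $K_i$ are independent and identically distributed, and the strong law gives

$$\frac{n_1}{k}\ \ge\ c-n_0-\frac1k\sum_{i=2}^kK_i\ \longrightarrow\ c-n_0-\mathbb E[K_2].$$

The limit is positive by Lemma 3 and (2).

*Step 2: alternative 1 is selected.* Since $\bar Z_1(n)\to0>U_1(m)$, Step 1 gives $n_1>m$ and $\bar Z_1(n_1)>U_1(m)$ for all large $k$. For such $k$, Stage 2 chose alternative 1 when its sample size was $m$. At that moment every other index was at most $\hat U_1(m)$. Afterwards the index of alternative 1 stays strictly above $\hat U_1(m)$, so no other alternative is sampled again. Therefore, for every $i\ge2$,

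$$\bar X_i(n_i)\le\hat U_i(n_i)\le\hat U_1(m)<\bar X_1(n_1).\qquad∎$$

## 4 COMPARISON WITH THE EARLIER ANALYSIS

### 4.1 The Original Statement

Theorem 1 of Huang et al. (2025a) asserts (3) under the condition

$$c\ge\Big\lceil\frac{16\bar\sigma^2}{t^2}\Big\rceil+\frac{2e^{t^2/(8\bar\sigma^2)}}{e^{t^2/(8\bar\sigma^2)}-1}+n_0+4. \tag{4}$$

Because $e^u/(e^u-1)>1/u$ for $u>0$, condition (4) forces $c-n_0>32\bar\sigma^2/t^2$. It therefore implies (2), and our theorem contains theirs. Three details of their printed statement need comment.

First, the minus sign inside $\Phi$ is missing there. Without it the series diverges, and their Lemma 3 has the sign used here.

Second, their running average is not standardized and corresponds to our $\mu_1+\sigma\bar Z(n)$. Our statement covers both a fixed $\sigma=\sigma_1$ and the choice $\sigma=\bar\sigma$.

Third, their theorem does not specify $t$. In their Lemma 6, $t$ is the distance from the mean of an alternative to the boundary. For the boundary $\mu_1-\delta_0$, the guaranteed distance is $t=\delta-\delta_0$, which our statement allows.

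The parameter $t$ cannot be left unrestricted. To see this, take unit variances, $\mu_i=\mu_1-\delta$ for $i\ge2$, and $c=n_0+8$, which satisfies (4) with $t=4$. If $\mu_1$ were lowered by $\delta$, symmetry would give alternative 1 selection probability $1/k$ and expected sample size $c$. The Kullback–Leibler divergence from the law of that run to the law of the actual run is thus $c\delta^2/2$. This bounds the divergence from Bernoulli$(1/k)$ to Bernoulli$(\mathrm{PCS})$ (Kaufmann et al. 2016, Lemma 1), so

$$\limsup_{k\to\infty}\mathrm{PCS}\le1-e^{-c\delta^2/2}.$$

However, $\Phi(-y)\le\frac12e^{-y^2/2}$ for $y\ge0$, so the bound in (3) with $\sigma=1$ and $\delta_0=\delta/2$ is at least $(1-e^{-\delta^2/8})^{1/2}$. The two bounds conflict for small $\delta$.

### 4.2 The Two Arguments

The working paper of Huang et al. (2025b) was not available to us. We therefore compare with the argument laid out in Huang et al. (2025a) and the results that it imports.

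| Task | Earlier argument | This paper |
|---|---|---|
| Cost of an inferior alternative | Their Lemmas 4–6: two Chernoff bounds, a combined tail bound valid only for large $n$, and results on counting processes, followed by an adjustment for $n_0$ | Identity (1), valid for all $n\ge2$, and one integral |
| Minimum of the best alternative and value of the PCS bound | Their Lemmas 1–3, which rely on Li et al. (2025a) and through them on Corollaries 8.39 and 8.44 of Siegmund (1985) | Lemmas 1 and 2, proved in full |
| Passage from the largest index to the largest sample mean | Not given in the proceedings paper | Step 2, which uses the sign $U_1(m)<0$ |

The Chernoff bounds can be dropped because the argument uses only the sum of the tail probabilities of $U(n)$. A tail bound of order $n^{-2}$ already makes this sum of order $1/s^2$.

## 5 CONCLUSION

For independent normal alternatives under Assumption 1, the sample optimality of the EUCB procedure follows from two observations. While the best alternative stays above $\mu_1-\delta_0$, the others take fewer than $7\bar\sigma^2/t^2$ second-stage observations each on average. Once the best alternative is sampled at the last minimum of its index, it receives the rest of the budget, and all other sample means stay frozen below its true mean. We have not tried to optimize the constant 7, and we do not claim that the bound (3) is tight.

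## REFERENCES

Abramson, J., J. Pitman, N. Ross, and G. Uribe Bravo. 2011. "Convex Minorants of Random Walks and Lévy Processes". *arXiv preprint* arXiv:1102.0818.

Bechhofer, R. E. 1954. "A Single-Sample Multiple Decision Procedure for Ranking Means of Normal Populations with Known Variances". *The Annals of Mathematical Statistics* 25(1):16–39.

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization". *Discrete Event Dynamic Systems* 10(3):251–270.

Hong, L. J., G. Jiang, and Y. Zhong. 2022. "Solving Large-Scale Fixed-Budget Ranking and Selection Problems". *INFORMS Journal on Computing* 34(6):2930–2949.

Huang, S., G. Jiang, C. Li, and Y. Zhong. 2025a. "Enhanced Upper Confidence Bound Procedure for Large-Scale Ranking and Selection". In *Proceedings of the 2025 Winter Simulation Conference*.

Huang, S., C. Li, G. Jiang, and Y. Zhong. 2025b. "Select the Best System with Variance Information for Large-Scale Ranking and Selection". Working paper, as cited in Huang et al. (2025a).

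Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Kim, S.-H., and B. L. Nelson. 2001. "A Fully Sequential Procedure for Indifference-Zone Selection in Simulation". *ACM Transactions on Modeling and Computer Simulation* 11(3):251–273.

Lattimore, T., and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge: Cambridge University Press.

Li, Z., W. Fan, and L. J. Hong. 2025a. "The (Surprising) Sample Optimality of Greedy Procedures for Large-Scale Ranking and Selection". *Management Science* 71(2):1238–1259.

Li, Z., W. Fan, and L. J. Hong. 2025b. "UCB for Large-Scale Pure Exploration: Beyond Sub-Gaussianity". *arXiv preprint* arXiv:2511.22273.

Siegmund, D. 1985. *Sequential Analysis: Tests and Confidence Intervals*. New York: Springer.

Sparre Andersen, E. 1954. "On the Fluctuations of Sums of Random Variables II". *Mathematica Scandinavica* 2:195–223.

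Spitzer, F. 1956. "A Combinatorial Lemma and Its Application to Probability Theory". *Transactions of the American Mathematical Society* 82:323–339.
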